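\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\QAP}{\mathrm{QAP}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cod}{\operatorname{cod}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{On the Size of Approximate Semidefinite Relaxations of the QAP-polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate Semidefinite Relaxations of the QAP-polytope}
\institute{}
\maketitle

\begin{abstract}
Every relaxation of the polytope $\QAP_n$ gives an upper bound for the maximum Quadratic Assignment Problem with nonnegative flows and distances. We ask how large a relaxation has to be for this bound to lie within a prescribed ratio of the optimum on all such instances.

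For every fixed $0<g\leqslant 1/3$ we prove that the smallest semidefinite relaxation with ratio $n^g$ has size
\[
\exp\big(n^{\frac{1-2g}{1-g}+o(1)}\big).
\]
For example, ratio $n^{1/3}$ costs $\exp(n^{1/2+o(1)})$. The upper bound is attained by the sum-of-squares hierarchy. The lower bound, which uses a factorization lemma of Kothari and Lin, applies to all linear and semidefinite extended formulations and to every fixed $0<g<1/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of the Quadratic Assignment Problem (QAP) consists of three $n\times n$ matrices: flows $f$, distances $d$ and linear terms $c$. A permutation $\sigma\in S_n$ has value
\[
\val(\sigma)=\sum_{i,k}f_{ik}\,d_{\sigma(i)\sigma(k)}+\sum_i c_{i\sigma(i)} .
\]
Throughout this paper all entries are nonnegative and the goal is to maximize. We write $\opt$ for the maximum. When $f$ and $d$ are adjacency matrices and $c=0$, the problem asks for a common subgraph of two graphs with as many edges as possible.

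The polytope $\QAP_n$ has one vertex $Y^\sigma$ for each permutation, where $Y^\sigma_{ij,kl}$ is $1$ if $\sigma(i)=j$ and $\sigma(k)=l$, and is $0$ otherwise. The objective extends to the linear function $\val(Y)=\sum f_{ik}d_{jl}Y_{ij,kl}+\sum c_{ij}Y_{ij,ij}$. A \emph{relaxation} is a convex set $R\supseteq\QAP_n$. It depends on $n$ but not on the instance. We say that $R$ has \emph{ratio} $\Gamma$ if $\val(Y)\leqslant\Gamma\cdot\opt$ for every instance and every $Y\in R$.

Aurora and Tiwary \cite{AT} considered the relaxations given by the known exponential families of facets of $\QAP_n$ as a way to approximate the QAP. They showed that any bounded relaxation satisfying one of these families has extension complexity $2^{\Omega(n)}$. Their result gives a lower bound on the cost of enforcing particular inequalities. We study the cost of the approximation itself, when the relaxation may use any inequalities, additional variables and semidefinite constraints.

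The closest earlier upper bound is due to Makarychev, Manokaran and Sviridenko \cite{MMS}. They proved, for symmetric flows and distances, that the linear program of Adams and Johnson \cite{AJ} has ratio $O(\sqrt n)$. By an example of Nagarajan and Sviridenko \cite{NS}, this is nearly tight for that program. Lower bounds for arbitrary approximate formulations of other problems were developed in \cite{BFPS,LRS}. Recently Kothari and Lin \cite{KL} and Pelleriti and Pokutta \cite{PP} obtained nearly exponential and exponential semidefinite lower bounds for constraint satisfaction and related problems at constant ratios.

The obvious way to save effort at the price of a factor $n^g$ is to enumerate placements of only $n^{1-g}$ facilities at a time. This suggests a size of about $\exp(n^{1-g})$. The true exponent turns out to be smaller. Our results are the following, where $t$ and $g$ are fixed and $n$ tends to infinity.
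\begin{itemize}
\item For every rational $t>2$, level $O(n^{(t-2)/(t-1)}+\sqrt n\log n)$ of the sum-of-squares hierarchy has ratio $n^{1/t}\log^{O(1)}n$ (Sections \ref{sec:graph} and \ref{sec:upper}, Theorem \ref{thm:upper}).
\item For every real $t>2$, a linear or semidefinite relaxation whose ratio is a small enough constant times $n^{1/t}/\log n$ has size $\exp(\Omega(n^{(t-2)/(t-1)}/\log^{11}n))$. This holds even if the ratio is required only for pairs of unweighted graphs (Section \ref{sec:lower}, Theorem \ref{thm:lower}).
\item Consequently, for $0<g\leqslant1/3$, the smallest semidefinite relaxation with ratio $n^g$ has size $\exp(n^{(1-2g)/(1-g)+o(1)})$ (Theorem \ref{thm:main}).
\end{itemize}
For $1/3<g<1/2$ our bounds place the exponent between $(1-2g)/(1-g)$ and $1/2$, and we do not determine it. We also leave open whether linear programs attain the upper bound.

Both proofs borrow ideas from earlier work. The upper bound uses reweighting of pseudo-expectations \cite{BKS}, conditioning to reduce correlation \cite{BRS,YZ}, and caterpillars like those of the densest subgraph algorithm of Bhaskara et al.\ \cite{BCCFV}. Its main step is to count \emph{disjoint} caterpillars whose leaves lie in one large random sample. A large relaxation value forces many of them, while a nearly independent sample has few. The lower bound tests a formulation against a planted distribution, as Brown-Cohen and Raghavendra \cite{BR} did for linear programs. Our distribution is a pair of correlated random graphs. Low-degree polynomials for such pairs were analysed through sums over unlabelled graphs by Mao et al.\ \cite{MWXY}, and Ding, Du and Li \cite{DDL} refined the analysis by excluding dense subgraphs. We prove the quantitative version that we need.

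\subsection{Semidefinite Extension Complexity}

A relaxation is \emph{semidefinite of size $r$} if it is an affine image of the intersection of an affine space with the cone of real positive semidefinite (psd) $r\times r$ matrices. A linear extended formulation with $r$ inequalities is a special case. We use two known results as black boxes. The first is the factorization theorem \cite{GPT,BPZ}, combined with the rescaling theorem of Bri\"et, Dadush and Pokutta \cite{BDP}. For a matrix, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Frobenius norm.

\begin{theorem}\cite{GPT,BPZ,BDP}\label{thm:factor}
Let $R$ be a semidefinite relaxation of size $r$. Let $(a_x)$ be a finite family of affine functions that are nonnegative on $R$ and at most $u$ on $\QAP_n$. Then there are psd matrices $Q(x),Q'(\sigma)$ of order $r+1$ such that
\[
a_x(Y^\sigma)=\tr\big(Q(x)Q'(\sigma)\big),\qquad \|Q(x)\|\leqslant1,\qquad\|Q'(\sigma)\|\leqslant(r+1)u .
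\]
\end{theorem}

For functions of independent bits, the \emph{noise operator} $\T_z$ multiplies the degree-$j$ part of the Fourier expansion by $z^j$. For $0\leqslant z\leqslant1$ it averages over resampling each bit with probability $1-z$. The second result says that a noisy psd-valued function has a square root with small Fourier moments.

\begin{theorem}\cite[Lemma 3.3]{KL}\label{thm:KL}
There is an absolute constant $C$ with the following property. Let $Q$ map a Boolean cube with the uniform measure to psd $r\times r$ matrices of operator norm at most $1$. For every $0<\rho<1$ and every integer $k\geqslant2$ there is a function $B$, whose values are real matrices with $r$ rows, such that
\[
\T_\rho Q=BB^\top\qquad\text{and}\qquad
\sum_I |I|^k\,|\widehat B(I)|^2\leqslant r\left(\frac{Ck\log^2k}{\log(1/\rho)}\right)^{k}.
\]
Here $I$ ranges over the sets of coordinates.
\end{theorem}

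From now on $t>2$ is fixed, $n$ is large, and
\[
\eta=\frac1{t-1},\qquad \kappa=1-\eta=\frac{t-2}{t-1}.
\]
Constants may depend on $t$. We write $u\lesssim v$ for $u\leqslant v\log^{O(1)}n$. We use the Chernoff bound in this form: a sum of independent $[0,1]$-valued variables with mean at most $u/6$ reaches $u$ with probability at most $2^{-u}$.

\section{Sum-of-squares relaxations of $\QAP_n$}\label{sec:sos}

A \emph{cell} is a pair $(i,j)\in[n]^2$, and a \emph{line} is a row or a column of $[n]^2$. A \emph{partial assignment} is a set of cells with at most one on each line. We regard a permutation as a partial assignment with $n$ cells. For a partial assignment $\tau$, let $\one_\tau:S_n\to\{0,1\}$ indicate that $\tau\subseteq\sigma$. A function on $S_n$ has \emph{degree} at most $k$ if it is a linear combination of functions $\one_\tau$ with $|\tau|\leqslant k$.

A \emph{pseudo-expectation of level $K$} is a linear functional $\pE$ on the functions of degree at most $2K$ such that $\pE\,1=1$ and $\pE F^2\geqslant0$ for all $F$ of degree at most $K$. It acts on functions, so it respects every identity that holds on $S_n$. Level $K$ of the sum-of-squares hierarchy \cite{Las} is
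\[
\mathrm R^K_n=\Big\{\big(\pE[\one_{\{(i,j)\}}\one_{\{(k,l)\}}]\big)_{ij,kl}\ :\ \pE\text{ has level }K\Big\}.
\]
Evaluation at a permutation is a pseudo-expectation, so $\mathrm R^K_n$ contains $\QAP_n$. Apart from linear equations, the only constraint is that the matrix $(\pE[\one_\tau\one_{\tau'}])_{|\tau|,|\tau'|\leqslant K}$ is psd. Hence $\mathrm R^K_n$ is semidefinite of size at most $(n^2+1)^K$.

Put $K_0=n^\kappa+\sqrt n\log n$. We write $F\preceq G$ if $G-F$ is a sum of squares of functions of degree $O(K_0)$. Such inequalities can be added, and they can be multiplied by a function $H\succeq0$. We take $K$ to be a large enough constant multiple of $K_0$, so that every inequality $F\preceq G$ below implies $\pE F\leqslant\pE G$. Call a function \emph{local} if it is determined by the cells of $\sigma$ on a fixed set of $O(\sqrt n\log n)$ lines.

\begin{lemma}\label{lem:local}
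Let $F$ be nonnegative on $S_n$. If $F$ is local or has degree one, then $F\succeq0$.
\end{lemma}
\begin{proof}
A nonnegative local function is a nonnegative combination of the functions $\one_\tau=\one_\tau^2$, where $\tau$ runs over the possible sets of cells on its lines. By linear programming duality for the assignment problem, a nonnegative function of degree one is a nonnegative combination of indicators of single cells.
\qed
\end{proof}

\section{Reduction to a sparse graph}\label{sec:graph}

In this section we replace the objective function by an unweighted graph in which every permutation selects a sparse subgraph. We assume that $c=0$, that $f$ and $d$ have zero diagonals, that $d$ is a $0/1$ matrix, and that $\opt>0$. These assumptions are removed in Theorem \ref{thm:upper}.

For cells $x=(i,j)$ and $y=(k,l)$ put $w(x,y)=f_{ik}d_{jl}$. For sets of cells put $w(A,A')=\sum_{x\in A,y\in A'}w(x,y)$. Let $\beta$ be the maximum of $w(\sigma,\sigma')$ over pairs of permutations. The first lemma distributes this value over the lines.

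\begin{lemma}\label{lem:prices}
We have $\beta\leqslant16\opt$. Moreover, the lines can be given nonnegative prices of total at most $6\beta$ so that the following holds, where $\alpha(x)$ is the sum of the prices of the two lines through $x$.
\begin{enumerate}[(a)]
\item For all partial assignments $A,A'$, we have $w(A,A')\leqslant\sum_{x\in A}\alpha(x)+\sum_{y\in A'}\alpha(y)$.
\item For every cell $x$, both $\sum_yw(x,y)$ and $\sum_yw(y,x)$ are at most $n\alpha(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma,\sigma'$ attain $\beta$. Colour the lines red or blue at random. Keep the cells of $\sigma$ on two red lines and the cells of $\sigma'$ on two blue lines. The kept cells form a partial assignment. A pair with $w(x,y)>0$ involves four different lines, so it is kept with probability $1/16$. This proves $\beta\leqslant16\opt$.

Charge $w(\{x\},\sigma')$ to both lines of each $x\in\sigma$, and $w(\sigma,\{y\})$ to both lines of each $y\in\sigma'$. The total charge is $4\beta$. Given $A,A'$, delete from $\sigma$ the cells that share a line with a cell of $A$, and insert $A$. Do the same with $\sigma'$ and $A'$, and complete both sets to permutations. The deletions lose at most the right side of (a), and the insertions gain at least $w(A,A')$. Maximality of $\beta$ gives (a).

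With the cell weights $\frac1n\sum_yw(x,y)$, every permutation $\tau$ has weight at most $\beta$, because its weight is the average of $w(\tau,\tau')$ over $\tau'\in S_n$. By duality for bipartite matching, these weights are covered by nonnegative line prices of total at most $\beta$. The same holds for $\frac1n\sum_yw(y,x)$. Adding both sets of prices gives (b).
\qed
\end{proof}

The graph $X$ that we construct has \emph{nodes}, each attached to a cell. A node is \emph{active} under $\sigma$ if its cell belongs to $\sigma$, and $[x]$ denotes the indicator that node $x$ is active. An \emph{arc} is an ordered pair $e=(x,y)$ of adjacent nodes. Its \emph{tail} is $x$, and we put $[e]=[x][y]$. The number of active arcs is the function
\[
\vol=\sum_e[e].
\]

\begin{lemma}\label{lem:graph}
For every pseudo-expectation $\pE$ of level $K$ there is a graph $X$ with the following properties, where $L=\Theta(\log n)$.
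\begin{enumerate}[(X1)]
\item Every permutation activates exactly $M$ nodes, where $4n\leqslant M\leqslant16n$. There are $nM$ nodes in total.
\item If all nodes of $A$ are active under one permutation, and all nodes of $A'$ under a possibly different one, then $A\times A'$ contains at most $L(|A|+|A'|)$ arcs.
\item Every node has at most $Ln$ neighbours, and their cells can be covered by $L\sqrt n$ lines.
\item $\pE\val\leqslant 8\opt\cdot(\pE\,\vol+1)/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\omega=\beta/n$. Give a line of price $u$ the multiplicity $1+\lfloor u/\omega\rfloor$, and let $m(x)$ be the sum of the multiplicities of the two lines through the cell $x$. Then $m(x)\geqslant2$ and $\omega m(x)\geqslant\alpha(x)$. Attach to $x$ a left node and a right node $(x,h)$ for each $h\in[m(x)]$. The multiplicities of all lines add up to a number between $2n$ and $8n$, which gives (X1).

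Choose independent uniform numbers $U(i,h,k,h')\in(0,1)$. For $x=(i,j)$ and $y=(k,l)$, join the left node $(x,h)$ to the right node $(y,h')$ if
\[
U(i,h,k,h')\leqslant\frac{w(x,y)}{\omega\,m(x)m(y)} .
\]
The right side is at most $1$, by Lemma \ref{lem:prices}(a) for single cells. Note that the random number does not depend on the columns $j,l$.

For (X2) it suffices to consider a set $A$ of left nodes and a set $A'$ of right nodes. Let $u(x)$ be the fraction of the left nodes of $x$ that lie in $A$, and define $u'(y)$ from $A'$ likewise. The vectors $u,u'$ are convex combinations of partial assignments. By Lemma \ref{lem:prices}(a), the expected number of edges between $A$ and $A'$ is
\[
\frac1\omega\sum_{x,y}u(x)u'(y)w(x,y)\leqslant\frac1\omega\sum_x\big(u(x)+u'(x)\big)\alpha(x)\leqslant|A|+|A'| .
\]
Different pairs in $A\times A'$ use different random numbers. So (X2) fails for $A,A'$ with probability at most $2^{-L(|A|+|A'|)}$. There are at most $(nM)^v$ choices with $|A|+|A'|=v$.

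For (X3) consider a left node $(x,h)$ with $x=(i,j)$; right nodes are symmetric. Its degree is a sum of independent variables indexed by $(k,h')$, each at most $n$. By Lemma \ref{lem:prices}(b) the mean is
\[
\frac{(\sum_kf_{ik})(\sum_ld_{jl})}{\omega m(x)}\leqslant n .
\]
So the degree exceeds $Ln$ with probability at most $2^{-L}$. If $\sum_ld_{jl}\leqslant\sqrt n$, then all neighbours lie on $\sqrt n$ columns. Otherwise $\sum_kf_{ik}\leqslant\sqrt n\,\omega m(x)$. A neighbour in row $k$ requires $U(i,h,k,h')\leqslant f_{ik}/(\omega m(x)h')$ for some $h'\leqslant M$. The expected number of such pairs $(k,h')$ is at most $\sqrt n(1+\ln M)$, so it exceeds $L\sqrt n$ with probability at most $2^{-L}$.

If $L$ is a large multiple of $\log n$, then (X2) and (X3) hold with probability at least $1-n^{-3}$. The random variable $\pE\,\vol$ has mean $2\pE\val/\omega$. It lies in $[0,M^2]$, because both $\vol$ and $M^2-\vol$ are sums of products $[x][y]$. Hence some outcome satisfies (X2), (X3) and $\pE\,\vol\geqslant2\pE\val/\omega-1$. Since $\omega\leqslant16\opt/n$, this gives (X4).
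\qed
\end{proof}

\section{The upper bound}\label{sec:upper}

In this section $t>2$ is rational. We fix $\pE$ and a graph $X$ as in Lemma \ref{lem:graph}, and prove that $\pE\,\vol\lesssim n^{1+1/t}$.

Choose an integer $a\geqslant2$ such that $\ell=1+a(t-1)$ is an integer. Let $\cT$ be the caterpillar consisting of a path on $a$ vertices, called the \emph{spine}, and $\ell$ leaves attached to it, so that the first $i$ spine vertices carry $1+\lfloor i(t-1)\rfloor$ leaves for each $i\geqslant1$. We identify the leaves with $[\ell]$. The construction ensures that
\begin{equation}\label{eq:balanced}
\text{any $k$ consecutive spine vertices carry at most $1+k/\eta$ leaves.}
\end{equation}

Let $\delta>0$ be a small constant, and let $\Lambda=\lceil\log n\rceil^{C}$ for a large integer $C$. None of the constants hidden in $O(\cdot)$ or $\lesssim$ in the lemmas below depends on $C$. Put $s=\lfloor n^\kappa/\Lambda\rfloor$ and $S=\ell s$. We assume
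\begin{equation}\label{eq:assume}
\pE\,\vol\geqslant\Lambda n^{1/t}M/\delta
\end{equation}
and derive a contradiction. We will sample $S$ arcs and estimate in two ways the number of disjoint copies of $\cT$ whose leaves are tails of sampled arcs.

\subsection{A nearly independent sample}

In the next lemma and afterwards, negative powers of $\vol$ are cancelled against the factor $\vol^N$.

\begin{lemma}\label{lem:condition}
There are a number $V\geqslant\pE\,\vol$, a partial assignment $\pi$ and an integer $N>S$, with $|\pi|,N=O(n^\kappa)$, such that the functional
\[
\av F=\frac{\pE[\one_\pi\vol^NF]}{\pE[\one_\pi\vol^N]}
\]
has the following properties.
\begin{enumerate}[(a)]
\item $\av{\vol^j}=O(V^j)$ for all integers $-1\leqslant j\leqslant\ell$.
\item Consider the probability distribution $P(e_1,\dots,e_S)=\av{[e_1]\cdots[e_S]/\vol^S}$ on sequences of arcs, and its marginal $b(e)=\av{[e]/\vol}$. The relative entropy of $P$ with respect to $b^{\otimes S}$ is $O(s\log n/\Lambda)$.
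\end{enumerate}
\end{lemma}
\begin{proof}
Put $V_k=\pE\,\vol^k/\pE\,\vol^{k-1}$. Since $\vol^{k-1}(\vol-u)^2\succeq0$ for all real $u$, the sequence $V_k$ is nondecreasing for the values $k=O(n^\kappa)$ used here. It starts at $\pE\,\vol\geqslant1$ and is bounded by $M^2$. So there is an integer $N_1$ with $\Lambda S<N_1\leqslant\Lambda S+O(\log n)$ and $V_{N_1+\ell}\leqslant2V_{N_1}$. Let $V=V_{N_1}$.

Draw arcs $e_1,\dots,e_{N_1}$ with probability proportional to $\pE\big[[e_1]\cdots[e_{N_1}]\big]$. This sequence is exchangeable. Therefore the conditional entropies $H_k=H(e_{k+1}\mid e_1,\dots,e_k)$ are nonincreasing, and they lie between $0$ and $O(\log n)$. For some $i\in\{0,S,\dots,(\Lambda-1)S\}$ we have $H_i-H_{i+S}=O(\log n/\Lambda)$.

Let $N=N_1-i$, and let $\pi$ consist of the cells of $e_1,\dots,e_i$. Then $P$ is the conditional distribution of the next $S$ arcs. Averaged over $e_1,\dots,e_i$, the relative entropy in (b) equals
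\[
\sum_{j=0}^{S-1}(H_i-H_{i+j})=O(s\log n/\Lambda),
\]
and the average of $\av{\vol^j}$ is at most $\pE\,\vol^{N_1+j}/\pE\,\vol^{N_1}=O(V^j)$. These are $\ell+3$ nonnegative quantities. For some outcome of $e_1,\dots,e_i$, each of them is at most $\ell+3$ times its average.
\qed
\end{proof}

We call the $S$ arcs drawn from $P$ the \emph{seeds}, and index them as $e_{l,k}$ with $l\in[\ell]$ and $k\in[s]$.

Some nodes may be tails of seeds much more often than others. We deal with this by splitting them. A \emph{splitting} of $X$ partitions the arcs leaving each node into groups. The groups are the vertices of a new graph $X^*$, and a group is active when its node is. Each edge $xy$ of $X$ becomes an edge between the group containing $(x,y)$ and the group containing $(y,x)$. Thus $X^*$ has the same arcs and the same function $\vol$ as $X$, and it satisfies (X3).

For vertices $x,x'$ of $X^*$, let $b(x)$ be the total $b$-probability of the arcs with tail $x$. Let $\deg x$ be the number of active neighbours of $x$, and let $\cod(x,x')$ be the number of active common neighbours of $x$ and $x'$. Both are local functions, by (X3).

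\begin{lemma}\label{lem:split}
There is a splitting with the following properties, where $x,x',y$ denote vertices of $X^*$.
\begin{enumerate}[(a)]
\item $\sum_x\av{[x]/\vol}=O(M/V)$.
\item The sum of $b(x)b(y)$ over all arcs $(x,y)$ is at most $8L/M$.
\item For every $x$,
\[
[x]\sum_{x'}[x']\cod(x,x')\,\one\{\cod(x,x')>2L\}\ \preceq\ 2L\,[x]\deg x .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\av{1/\vol}\geqslant M^{-2}>0$. For a node $u$ of $X$ put $\mu(u)=\av{[u]/\vol}/\av{1/\vol}$. As a function of the cell of $u$, this is a doubly stochastic matrix. By Birkhoff's theorem, $\mu(u)$ is the probability that $u$ is active under some distribution on permutations. Drawing two permutations independently and using (X1) and (X2), we get
\[
\sum_u\mu(u)=M,\qquad\sum_{\text{arcs }(u,v)}\mu(u)\mu(v)\leqslant2LM .
\]

By \eqref{eq:assume} and Lemma \ref{lem:condition}(a), $\av{1/\vol}\leqslant1/M$. So each arc $e$ leaving $u$ has $b(e)\leqslant\mu(u)/M$. Group these arcs greedily, so that every group has probability at most $2\mu(u)/M$ and all groups but one have probability at least $\mu(u)/M$. The upper bound gives (b). If $u$ has $k_u$ groups, the lower bound gives $\sum_u\mu(u)(k_u-1)\leqslant M$. Hence the sum in (a) is at most $2M\av{1/\vol}=O(M/V)$.

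For (c), fix the cells of $\sigma$ on the lines that determine $[x]$ and the set $A$ of active neighbours of $x$. We may assume that $x$ is active. On this event, $\cod(x,x')$ equals the number $n_A(x')$ of neighbours of $x'$ in $A$. We claim that
\[
\sum_{x':\,n_A(x')>2L}n_A(x')\,[x']\leqslant2L|A|
\]
holds at \emph{every} permutation. Let $A'$ be the set of nodes underlying the active vertices in this sum. Let $k$ be the number of arcs of $X$ from the nodes underlying $A$ to $A'$. The sum is at most $k$, and (X2) gives $2L|A'|\leqslant k\leqslant L(|A|+|A'|)$. Hence $k\leqslant2L|A|$, as claimed. The claimed inequality has degree one, so it holds with $\preceq$ by Lemma \ref{lem:local}. Multiply it by the indicator of the event and sum over all such events.
\qed
\end{proof}

From now on we work in $X^*$. Call $x$ a \emph{hub} if its neighbours have total $b$-probability greater than $8L/(\delta M)$. By Lemma \ref{lem:split}(b) and Markov's inequality,
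\begin{equation}\label{eq:hubs}
\sum_{x\text{ hub}}b(x)\leqslant\delta .
\end{equation}
A homomorphism $\varphi:\cT\to X^*$ \emph{fits} a tuple $(k_l)\in[s]^\ell$ if $\varphi(l)$ is the tail of $e_{l,k_l}$ for every leaf $l$. A tuple is an \emph{occurrence} if some homomorphism whose spine avoids the hubs fits it. This depends only on the seeds, since we do not require the spine to be active. Two tuples are \emph{disjoint} if they differ in every coordinate. Let $Z$ be the largest number of pairwise disjoint occurrences.

\begin{lemma}\label{lem:few}
$\E_PZ\lesssim s/\Lambda$.
\end{lemma}
\begin{proof}
First draw the seeds independently from $b$. There are at most $nM\cdot Ln$ arcs, so there are at most $nM(Ln)^{a-1}$ images of the spine. Hence the expected number $\nu$ of occurrences satisfies
\[
\nu\leqslant nM(Ln)^{a-1}\Big(\frac{8Ls}{\delta M}\Big)^{\ell}\lesssim s\,n^a\Big(\frac sn\Big)^{\ell-1}\leqslant\frac s\Lambda .
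\]
The last step uses $s/n\leqslant n^{-\eta}/\Lambda$ and $\eta(\ell-1)=a$.

There are at least $2^Z$ families of pairwise disjoint occurrences. Disjoint tuples use different seeds, so the expectation of $2^Z$ under $b^{\otimes S}$ is at most $\sum_j\nu^j/j!=\exp(\nu)$. The variational inequality for relative entropy and Lemma \ref{lem:condition}(b) give
\[
(\ln2)\,\E_PZ\leqslant\mathrm{KL}(P\,\|\,b^{\otimes S})+\nu\lesssim s/\Lambda .
\]
\qed
\end{proof}

\subsection{Finding many caterpillars}

For a subtree $\cT'$ of $\cT$ and a homomorphism $\varphi:\cT'\to X^*$, define the local function
\[
W(\varphi)=\prod_{z\in\cT'}[\varphi(z)]\,\big(\deg\varphi(z)\big)^{1-d_z},
\]
where $d_z$ is the degree of $z$ in $\cT'$. A product or quotient with a vanishing indicator factor is read as zero. Summing over the image of a leaf of $\cT'$ gives the weight of the tree without that leaf. Repeating this shows that
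\begin{equation}\label{eq:marginal}
\sum_{\varphi\text{ extends }\psi}W(\varphi)=W(\psi)
\end{equation}
for every homomorphism $\psi$ of a smaller nonempty subtree. A single vertex $x$ has weight $[x]\deg x$, and an active path $(x,y,x')$ has weight $1/\deg y$. The total weight of the homomorphisms of $\cT$ is $\vol$.

Put $\gamma=\delta V/M$. By \eqref{eq:assume}, $\gamma\geqslant\Lambda n^{1/t}$. Call $\varphi:\cT\to X^*$ \emph{clean} under $\sigma$ if
\begin{itemize}
\item no $\varphi(z)$ is a hub, and $\deg\varphi(z)\geqslant\gamma$ for every $z$;
\item $\cod(\varphi(z),\varphi(z'))\leqslant2L$ whenever $z,z'$ are at distance two in $\cT$.
\end{itemize}
Let $W_0(\varphi)=W(\varphi)\one\{\varphi\text{ is clean}\}$. This is again a nonnegative local function. The next two lemmas show that clean homomorphisms carry much of the weight, and that this weight is well spread over the leaves.

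\begin{lemma}\label{lem:clean}
If $\delta$ is small enough, then $\av{\sum_\varphi W_0(\varphi)/\vol}\geqslant1/2$.
\end{lemma}
\begin{proof}
A homomorphism that is not clean has a hub, a vertex of degree less than $\gamma$, or a path $(x,y,x')$ with $\deg y\geqslant\gamma$ and $\cod(x,x')>2L$. For each $\varphi$, the union bound over these possibilities is an inequality between local functions, so it holds with $\preceq$. We use \eqref{eq:marginal} to bound the contribution of each position in $\cT$.

Hubs contribute at most $\delta$, by \eqref{eq:hubs} and the identity $b(x)=\av{[x]\deg x/\vol}$. Vertices of small degree contribute at most $\gamma\sum_x\av{[x]/\vol}=O(\delta)$ by Lemma \ref{lem:split}(a), with a constant that does not depend on $\delta$. By Lemma \ref{lem:split}(c), the paths contribute at most
\[
\frac1\gamma\av{\frac{1}{\vol}\sum_x2L\,[x]\deg x}=\frac{2L}\gamma=o(1).
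\]
The number of positions is constant, and $\av{\sum_\varphi W(\varphi)/\vol}=1$.
\qed
\end{proof}

\begin{lemma}\label{lem:spread}
For every nonempty $U\subseteq[\ell]$ and all vertices $(y_l)_{l\in U}$ of $X^*$,
\[
\sum_{\varphi:\ \varphi(l)=y_l\ (l\in U)}\frac{W_0(\varphi)}{\prod_{l\in U}\deg y_l}\ \preceq\ (2L)^a\,\gamma^{-(2+\eta)(|U|-1)} .
\]
\end{lemma}
\begin{proof}
For $|U|=1$ this follows from $W_0\preceq W$ and \eqref{eq:marginal}. Let $|U|\geqslant2$, and let $\cT_U$ be the smallest subtree containing $U$. Suppose that it has $k$ spine vertices. Drop the cleanliness conditions that involve vertices outside $\cT_U$, and sum over those vertices using \eqref{eq:marginal}. We are left with a sum over homomorphisms of $\cT_U$. Each term has $k+2(|U|-1)$ factors of the form $1/\deg$. Every vertex of $\cT_U$ supplies at least one of them.

We order the spine vertices of $\cT_U$, treating the leaves in $U$ as earlier than all of them. Each spine vertex will be declared \emph{forced} or \emph{free}. A forced vertex must have two earlier neighbours. A free vertex is assigned one earlier neighbour as its \emph{source}.

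A \emph{block} is a maximal run of spine vertices that each carry a leaf of $U$. It is \emph{rich} if one of its vertices carries at least two leaves of $U$. The spine of $\cT_U$ begins and ends with a block, and consecutive blocks are separated by nonempty \emph{gaps}. We process the blocks from left to right.
\begin{itemize}
\item In a rich block, start at a vertex with two leaves of $U$ and move outwards. All vertices of the block are forced. Then list the preceding gap, if there is one, from left to right. Its last vertex is forced and its other vertices are free.
\item For any other block, list the preceding gap, if there is one, and then the block, both from left to right. The gap vertices are free. The block vertices are forced, except that the first vertex of the first block is free.
\end{itemize}
The source of a free vertex is its left neighbour on the spine, or its leaf if it is the first vertex. No vertex is a source twice.

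Consider a block with $k'$ vertices and $u'$ leaves of $U$. If it is rich, then $k'\geqslant\eta(u'-1)$ by \eqref{eq:balanced}, and otherwise $k'=u'$. Since $\eta\leqslant1$, the first block accounts for at least $\eta(u'-1)$ forced vertices. Every later block, together with its gap, accounts for at least $\eta u'$. So the number $k^*$ of forced vertices is at least $\eta(|U|-1)$.

Reserve one factor $1/\deg$ at each source. Bound each of the other $2(|U|-1)+k^*$ such factors by $1/\gamma$. Then every term is at most $\gamma^{-2(|U|-1)-k^*}$ times a product with one factor for each spine vertex $z$. Writing $\sim$ for adjacency in $X^*$, this factor is
\[
[\varphi(z)]\,\one\{\varphi(z)\sim\varphi(z')\}\big/\deg\varphi(z')
\]
if $z$ is free with source $z'$, and
\[
[\varphi(z)]\,\one\{\varphi(z')\sim\varphi(z)\sim\varphi(z'')\}\,\one\{\cod(\varphi(z'),\varphi(z''))\leqslant2L\}
\]
if $z$ is forced with earlier neighbours $z',z''$. This bound compares local functions, so it holds with $\preceq$.

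Extend the sum to all maps of the spine of $\cT_U$, and sum over the images in reverse order. At each step the current image appears only in its own factor. The sum of that factor is a local function bounded by $1$ for a free vertex and by $2L$ for a forced one. Applying Lemma \ref{lem:local} at each step gives the bound $(2L)^{k^*}\gamma^{-2(|U|-1)-k^*}$.
\qed
\end{proof}

\begin{lemma}\label{lem:many}
$s\lesssim\E_PZ$.
\end{lemma}
\begin{proof}
Let $F$ be a function of the seeds and of $\sigma$. Define
\[
\overline F=\vol^{-S}\sum_{e_1,\dots,e_S}[e_1]\cdots[e_S]\,F(e_1,\dots,e_S;\sigma),\qquad\mathbf EF=\av{\overline F}.
\]
At a permutation with $\vol>0$, the function $\overline F$ is the expectation of $F$ over independent uniformly chosen active arcs. If $F$ depends only on the seeds, then $\mathbf EF=\E_PF$. If $F\succeq0$ for every choice of the seeds, then $\mathbf EF\geqslant0$.

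Define
\[
\Phi=\vol^{\ell-1}\sum_{(k_l)\in[s]^\ell}\ \sum_{\varphi\text{ fits }(k_l)}\frac{W_0(\varphi)}{\prod_{l\in[\ell]}s\deg\varphi(l)},
\]
and let $\Phi_{l,k}$ be the part of this sum with $k_l=k$. A uniformly chosen active arc has tail $y$ with probability $[y]\deg y/\vol$. Hence $\overline\Phi=\sum_\varphi W_0(\varphi)/\vol$, and Lemma \ref{lem:clean} gives $\mathbf E\Phi\geqslant1/2$.

Now expand $\Psi=\sum_{l,k}\Phi_{l,k}^2$ as a sum over pairs of tuples, and group the pairs by the set $U$ of coordinates where they agree. For a given $U$ there are at most $s^{2\ell-|U|}$ pairs, and each is counted $|U|$ times. Each uses $2\ell-|U|$ different seeds. Therefore
\[
\mathbf E\Psi\leqslant\sum_{U\neq\emptyset}\frac{|U|}{s^{|U|}}\av{\vol^{|U|-2}\sum_{\varphi,\varphi'\text{ agree on }U}\frac{W_0(\varphi)W_0(\varphi')}{\prod_{l\in U}\deg\varphi'(l)}}.
\]
Apply Lemma \ref{lem:spread} to the sum over $\varphi'$, then $\sum_\varphi W_0(\varphi)\preceq\vol$, and then Lemma \ref{lem:condition}(a). This gives
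\[
\mathbf E\Psi\lesssim\frac1s\sum_{U\neq\emptyset}\Big(\frac V{s\gamma^{2+\eta}}\Big)^{|U|-1}.
\]
We have $V/\gamma=M/\delta=O(n)$. Since $(1+\eta)/t=\eta$, we also have $s\gamma^{1+\eta}\geqslant s\Lambda n^\eta\geqslant n/2$. Hence $\mathbf E\Psi\leqslant\theta$ for some positive $\theta\lesssim1/s$.

Fix the seeds, and let $I$ be the set of the $\ell Z$ indices $(l,k)$ used by a largest family of disjoint occurrences. Every nonzero term of $\Phi$ belongs to an occurrence, and every occurrence uses an index in $I$. Using $(\Phi_{l,k}-2\theta)^2\succeq0$, we obtain
\[
\Phi\ \preceq\sum_{(l,k)\in I}\Phi_{l,k}\ \preceq\ \theta\ell Z+\frac\Psi{4\theta}.
\]
Applying $\mathbf E$ gives $1/2\leqslant\theta\ell\,\E_PZ+1/4$, which proves the lemma.
\qed
\end{proof}

\begin{theorem}\label{thm:upper}
Let $t>2$ be a fixed rational number. For some $K=O(n^{(t-2)/(t-1)}+\sqrt n\log n)$, the relaxation $\mathrm R^K_n$ has ratio $n^{1/t}\log^{O(1)}n$ on instances with nonnegative $f,d,c$. Its size is $\exp(O(K\log n))$.
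\end{theorem}
\begin{proof}
Lemmas \ref{lem:few} and \ref{lem:many} contradict each other when the exponent $C$ in $\Lambda$ is large enough. So \eqref{eq:assume} is false, and (X4) gives $\pE\val\lesssim n^{1/t}\opt$ for the instances considered in Section \ref{sec:graph}.

Now take any nonnegative instance. The matrix $c$ and the diagonals of $f$ and $d$ contribute a function of degree one that is at most $\opt$. By Lemma \ref{lem:local}, its pseudo-expectation is at most $\opt$. We may therefore assume that $c$ and the diagonals vanish, that $f$ and $d$ are nonzero, and that the largest entry of $d$ is $1$. Then $\opt\geqslant\max f_{ik}$, so the entries of $d$ below $n^{-2}$ contribute at most $\opt$ to $\pE\val$. Round the other entries down to powers of two, which loses a factor of at most two. The objective is now a sum of $O(\log n)$ objectives of the kind treated in Section \ref{sec:graph}, each with optimum at most $\opt$.
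\qed
\end{proof}

\section{The lower bound}\label{sec:lower}

In this section $t>2$ is any fixed real number. An instance is a pair $x=(G,H)$ of graphs on $[n]$, used as $f$ and $d$, with $c=0$. We write $\val_x$ for its objective. Put
\[
h=\lceil\tfrac12\log_2n\rceil,\qquad p=2^{-h},\qquad D=\lfloor n^\kappa\rfloor .
\]
Degrees now refer to polynomials in the edge indicators. Norms and noise operators for functions of $x$ refer to independent $G,H\sim G(n,p)$. For a matrix-valued function, $\|F\|_k=(\E|F|^k)^{1/k}$.

Independent random graphs have a small optimum, so a good relaxation gives a psd factorization of the corresponding slacks. We first replace one factor by a psd-valued polynomial of low degree. We then evaluate the factorization on correlated graphs, where the slack is negative.

\subsection{Positive semidefinite polynomials}

Theorem \ref{thm:KL} approximates a square root in the $2$-norm, whereas we need the $4$-norm. We bridge the difference with a conformal map, in the spirit of Eskenazis and Ivanisvili \cite{EI}. A related approximation theorem appears in \cite{PP}.

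\begin{lemma}\label{lem:approx}
There is $\vartheta\in[1/4,1]$, depending only on $n$, with the following property. Let $Q(x)$ be psd $r\times r$ matrices with $\|Q(x)\|\leqslant1$, and let $1\leqslant m\leqslant n$ be an integer. Then there is a matrix polynomial $\widetilde Q$ of degree at most $m\log^{11}n$ such that $\widetilde Q(x)$ is psd for every $x$ and
\[
\|\widetilde Q-\T_\vartheta Q\|_2\leqslant6r\,2^{-m}.
\]
\end{lemma}
\begin{proof}
Write each edge indicator as the AND of $h$ uniform bits of its own, and regard $Q$ as a function of these bits. Apply Theorem \ref{thm:KL} with $\rho=1-1/h$ and $k=2m$. After rescaling, we have $\T_\rho Q=rBB^\top$, where $|B|\leqslant1$ everywhere and
\[
\sum_I|I|^{2m}|\widehat B(I)|^2\leqslant\Delta^{2m}
\]
for some $\Delta=\Theta(m\log^3n)$.

We first approximate $B$ by the noisy version of a bounded function. Put $\theta=1/(144\Delta)$ and $\T=\T_{\exp(-\theta)}$. Expand $(\T+(1-\T))^{2m}B$ by the binomial theorem, and collect the terms with at least $m$ factors $\T$. This gives $B=\T^mB_1+B_2$, where $|B_1|,|B_2|\leqslant9^m$ everywhere. The degree-$j$ part of $B_2$ is that of $B$ multiplied by
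\[
\Pr\big[\mathrm{Bin}(2m,1-\exp(-\theta j))>m\big]\leqslant(4\theta j)^m .
\]
Hence $\|B_2\|_4^4\leqslant9^{2m}\|B_2\|_2^2\leqslant(36\theta\Delta)^{2m}=2^{-4m}$.

Next we approximate $\T^mB_1$ by a polynomial. For complex matrices $u,v$ and a uniform sign $\xi$,
\[
\E|u+\xi v|^4=(|u|^2+|v|^2)^2+4\big(\operatorname{Re}\tr(u^*v)\big)^2 .
\]
If $|z|^2\leqslant1/3$, it follows that
\[
\E|u+z\xi v|^4\leqslant|u|^4+6|z|^2|u|^2|v|^2+|z|^4|v|^4\leqslant\E|u+\xi v|^4 .
\]
So on a single bit, $\T_z$ is a contraction in the $4$-norm for these $z$, and also for $z=\pm1$. By convexity it is a contraction for all $z$ in the rhombus with corners $\pm1,\pm\mathrm i/\sqrt3$. Applying this to one bit at a time gives the same statement on the whole cube.

The function $\zeta(w)=\tanh(\frac13\operatorname{artanh}w)$ is holomorphic on the unit disc, and $\zeta(0)=0$. Its values satisfy $|\arg\frac{1+\zeta}{1-\zeta}|<\pi/6$, so they lie in the rhombus. Write $\T_{\zeta(w)}B_1=\sum_jw^jC_j$. Each $C_j$ is a real matrix polynomial of degree at most $j$, and Cauchy's estimate gives $\|C_j\|_4\leqslant9^m$. Choose $w\in(0,1)$ with $\zeta(w)=\exp(-m\theta)$. Then
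\[
1-w\geqslant(1-\zeta(w))^3/8=\Omega(\log^{-9}n).
\]
Truncating the series after $O(m\log^{10}n)$ terms therefore gives a polynomial $B_3$ with $\|B_3-\T^mB_1\|_4\leqslant2^{-m}$. Thus $\|B_3-B\|_4\leqslant2^{1-m}$, and H\"older's inequality gives
\[
\|rB_3B_3^\top-\T_\rho Q\|_2\leqslant r\|B_3-B\|_4\big(\|B_3\|_4+\|B\|_4\big)\leqslant6r\,2^{-m}.
\]

Let $\widetilde Q$ be the conditional expectation of $rB_3B_3^\top$ given the edge indicators. Conditioning preserves positive semidefiniteness and does not increase the degree or the $2$-norm. Noise on the bits acts independently on the edge indicators and preserves their distribution. It keeps a present edge with probability $(1-\frac1{2h})^h\geqslant\frac12$. So conditioning turns $\T_\rho Q$ into $\T_\vartheta Q$, where $\vartheta=((1-\frac1{2h})^h-p)/(1-p)\geqslant1/4$.
\qed
\end{proof}

\subsection{Correlated random graphs}

Let $\varepsilon>0$ be a small absolute constant, and put $q=\varepsilon n^{1/t-1}$. Then $q<p$. The \emph{planted distribution} is defined as follows. Draw a uniform permutation $\sigma$ and a graph $J\sim G(n,q)$. Obtain $G$ from $J$, and $H$ from $\sigma(J)$, by adding each missing edge independently with probability $(p-q)/(1-q)$.

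Let $\cE$ be the event that $J$ has at least $qn^2/4$ edges and that every set of $v\leqslant D$ vertices spans at most $tv$ edges of $J$. Since $Dq<1$, the second condition fails with probability at most
\[
\sum_{v=1}^D\binom nv(vq)^{tv}\leqslant\sum_{v\geqslant1}\big(3nD^{t-1}q^t\big)^v\leqslant\sum_{v\geqslant1}(3\varepsilon^t)^v .
\]
The first condition holds with probability $1-o(1)$. Hence $\Pr[\cE]\geqslant1/2$.

The next lemma says that a low-degree polynomial that is small on independent graphs stays small on planted ones.

\begin{lemma}\label{lem:planted}
Let $F(x)$ have degree at most $D$, and let $\phi:S_n\to[-1,1]$. Under the planted distribution,
\[
\big|\E[\one_\cE\,\phi(\sigma)F(G,H)]\big|\leqslant2\exp(Dq/p)\,\|F\|_2 .
\]
\end{lemma}
\begin{proof}
Let $\chi_A$ and $\xi_A$ be the orthonormal Fourier characters of $G(n,p)$ and $G(n,q)$, indexed by edge sets $A$. Write $F=\sum\widehat F(A,A')\chi_A(G)\chi_{A'}(H)$. A computation on a single edge gives
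\[
\E[\chi_A(G)\mid J]=\lambda^{|A|}\xi_A(J),\qquad\text{where }\lambda^2=\frac{q(1-p)}{p(1-q)}\leqslant\frac qp .
\]
Grouping terms by the intersection $I$ of the two edge sets, we get
\[
\E[F\mid\sigma,J]=\sum_I\lambda^{2|I|}\xi_I(J)^2F_{\sigma,I}(J),
\]
where
\[
F_{\sigma,I}=\sum_{A\cap A'=I}\lambda^{|A\triangle A'|}\,\widehat F(A,\sigma A')\,\xi_{A\triangle A'} .
\]
Only graphs $I$ with at most $D/2$ edges appear. We view them as graphs without isolated vertices, so they have at most $D$ vertices.

Let $\cE_I\supseteq\cE$ be the event that each component of $I$ with $v$ vertices has at most $tv$ of its edges in $J$. Put $u_I=\E[\one_{\cE_I}\xi_I^2]$. The function $F_{\sigma,I}$ depends only on edges outside $I$. So the quantity to be bounded is at most
\begin{equation}\label{eq:split}
\sum_I\lambda^{2|I|}u_I\,\E_\sigma\big(\E_JF_{\sigma,I}^2\big)^{1/2}.
\end{equation}

For fixed $I$, a set of $j$ edges arises as $A\triangle A'$ from at most $2^j$ pairs. By the Cauchy--Schwarz inequality, $\E_JF_{\sigma,I}^2\leqslant\Xi(I,\sigma I)$, where
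\[
\Xi(I,I')=\sum_{A\supseteq I,\ A'\supseteq I'}(2\lambda^2)^{|A\setminus I|+|A'\setminus I'|}\,\widehat F(A,A')^2 .
\]
Note that $\sum_{I,I'}\Xi(I,I')\leqslant(1+2\lambda^2)^D\|F\|_2^2$. The graph $\sigma I$ is uniform in the isomorphism class $\mathcal C$ of $I$. Therefore
\[
\sum_{I\in\mathcal C}\E_\sigma\,\Xi(I,\sigma I)^{1/2}=\frac1{|\mathcal C|}\sum_{I,I'\in\mathcal C}\Xi(I,I')^{1/2}\leqslant\Big(\sum_{I,I'\in\mathcal C}\Xi(I,I')\Big)^{1/2}.
\]
Applying Cauchy--Schwarz once more, now over the classes, bounds \eqref{eq:split} by
\[
\exp(\lambda^2D)\,\|F\|_2\,\Big(\sum_{\text{unlabelled }I}\lambda^{4|I|}u_I^2\Big)^{1/2}.
\]
The summand $\lambda^{4|I|}u_I^2$ is multiplicative over components. It thus suffices to show that its sum over nonempty connected graphs is at most $1/2$, since the full sum is then at most $2$.

Consider connected graphs with $v\leqslant D$ vertices and $k$ edges. Such a graph consists of one of at most $4^v$ unlabelled trees and $j=k-v+1$ further edges. So their number is at most $4^v(v^2/2)^j/j!\leqslant7^vv^{k-v+1}$. Under the probability density $\xi_I^2$, the edges of $I$ are missing from $J$ independently with probability $q$. Hence $u_I\leqslant2^kq^{\max(k-tv,0)}$. Finally, $p\geqslant n^{-1/2}/2$ and $v\leqslant D$ give
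\[
\lambda^4v\leqslant4\varepsilon^2n^{2/t-1}v\leqslant4\varepsilon^2v^{1/t}.
\]
Altogether these graphs contribute at most
\[
7^vv\,(16\varepsilon^2)^k\,v^{(k-tv)/t}q^{2\max(k-tv,0)}\leqslant7^vv\,(16\varepsilon^2)^k,
\]
where we used $v^{1/t}q^2\leqslant1$. The sum over $k\geqslant1$ and $v\leqslant k+1$ is at most $1/2$ if $\varepsilon$ is small.
\qed
\end{proof}

\subsection{The size of a relaxation}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\varepsilon_0>0$ such that the following holds for every fixed real $t>2$. If a semidefinite relaxation of $\QAP_n$ of size $r$ has ratio $\varepsilon_0n^{1/t}/\log_2n$ on all pairs of graphs, then
\[
\log r=\Omega\big(n^{(t-2)/(t-1)}/\log^{11}n\big).
\]
In particular, the same bound holds for linear extended formulations.
\end{theorem}
\begin{proof}
Call $x$ \emph{good} if its optimum is at most $4n\log_2n$, and \emph{bad} otherwise. For a fixed permutation and independent graphs, the number of common edges is binomial with mean at most $n/2$. The Chernoff bound and a union bound over permutations show that $x$ is bad with probability at most $n^{-n}$.

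Take $\varepsilon_0=\varepsilon/256$ and $u=qn^2/64$. For good $x$, the function $u-\val_x$ is nonnegative on the relaxation. Theorem \ref{thm:factor} gives psd matrices of order $r+1$ with
\[
\tr\big(Q(x)Q'(\sigma)\big)=\big(u-\val_x(\sigma)\big)\one\{x\text{ is good}\},
\]
where $\|Q(x)\|\leqslant1$ and $\|Q'(\sigma)\|\leqslant(r+1)n^2$. Apply Lemma \ref{lem:approx} with $m=\lfloor D/\log^{11}n\rfloor$ to obtain $\widetilde Q$ of degree at most $D$. Let $\Sigma_\sigma(x)$ be the result of applying $\T_\vartheta$, in the variable $x$, to $u-\val_x(\sigma)$. Then
\begin{align*}
\tr\big(\widetilde Q(x)Q'(\sigma)\big)-\Sigma_\sigma(x)
={}&\tr\big((\widetilde Q-\T_\vartheta Q)(x)\,Q'(\sigma)\big)\\
&-\T_\vartheta\big[(u-\val_x(\sigma))\one\{x\text{ is bad}\}\big].
\end{align*}

Expand the trace into matrix entries, and expand $\val_x(\sigma)$ into the coordinates of $Y^\sigma$. The right side becomes a sum of $(rn)^{O(1)}$ terms $\phi_i(\sigma)F_i(x)$ with $|\phi_i|\leqslant1$ and $\|F_i\|_2\leqslant(rn)^{O(1)}2^{-m}$. Here we used $n^{-n/2}\leqslant2^{-m}$. The left side has degree at most $D$ in $x$. So we may replace each $F_i$ by its orthogonal projection onto the polynomials of degree at most $D$. Since $Dq/p=o(m)$, Lemma \ref{lem:planted} gives
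\begin{equation}\label{eq:final}
\E\Big[\one_\cE\Big(\tr\big(\widetilde Q(x)Q'(\sigma)\big)-\Sigma_\sigma(x)\Big)\Big]\leqslant(rn)^{O(1)}2^{-m/2}
\end{equation}
under the planted distribution.

The trace in \eqref{eq:final} is nonnegative, because both matrices are psd. The operator $\T_\vartheta$ replaces each edge indicator $x_e$ in $\val_x(\sigma)$ by $\vartheta x_e+(1-\vartheta)p\geqslant x_e/4$. On $\cE$, the permutation $\sigma$ maps at least $qn^2/4$ edges of $G$ to edges of $H$, and each is counted twice in the objective. Hence on $\cE$,
\[
\Sigma_\sigma(x)\leqslant u-qn^2/32\leqslant-1 .
\]
So the left side of \eqref{eq:final} is at least $1/2$. As $\log n=o(m)$, we conclude that $\log r=\Omega(m)$.
\qed
\end{proof}

Combining the two bounds gives the exponent announced in the introduction.

\begin{theorem}\label{thm:main}
Fix $0<g\leqslant1/3$. Let $r$ be the least size of a semidefinite relaxation of $\QAP_n$ that has ratio $n^g$ on all maximization instances with nonnegative $f,d,c$. Then
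\[
\log r=n^{\frac{1-2g}{1-g}+o(1)} .
\]
The lower bound holds for every fixed $0<g<1/2$.
\end{theorem}
\begin{proof}
The function $\kappa(t)=(t-2)/(t-1)$ is continuous, and $\kappa(1/g)=(1-2g)/(1-g)$. If $g<1/2$, then Theorem \ref{thm:lower} applies for every $2<t<1/g$ and gives $\log r\geqslant n^{\kappa(t)-o(1)}$. If $g\leqslant1/3$, then every rational $t>1/g$ has $\kappa(t)>1/2$, and Theorem \ref{thm:upper} gives $\log r\leqslant n^{\kappa(t)+o(1)}$. Let $t$ tend to $1/g$ in both bounds.
\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AJ} Adams, W.P., Johnson, T.A.: Improved linear programming-based lower bounds for the quadratic assignment problem. In: Quadratic Assignment and Related Problems, DIMACS Series, vol.~16 (1994)

\bibitem{AT} Aurora, P., Tiwary, H.R.: On the complexity of some facet-defining inequalities of the QAP-polytope. arXiv:2010.06401 (2020)

\bibitem{BKS} Barak, B., Kothari, P.K., Steurer, D.: Quantum entanglement, sum of squares, and the log rank conjecture. In: STOC (2017)

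\bibitem{BRS} Barak, B., Raghavendra, P., Steurer, D.: Rounding semidefinite programming hierarchies via global correlation. In: FOCS (2011)

\bibitem{BCCFV} Bhaskara, A., Charikar, M., Chlamt\'a\v{c}, E., Feige, U., Vijayaraghavan, A.: Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In: STOC (2010)

\bibitem{BFPS} Braun, G., Fiorini, S., Pokutta, S., Steurer, D.: Approximation limits of linear programs (beyond hierarchies). Math. Oper. Res. \textbf{40} (2015)

\bibitem{BPZ} Braun, G., Pokutta, S., Zink, D.: Affine reductions for LPs and SDPs. Math. Program. \textbf{173} (2019)

\bibitem{BDP} Bri\"et, J., Dadush, D., Pokutta, S.: On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program. \textbf{153} (2015)

\bibitem{BR} Brown-Cohen, J., Raghavendra, P.: Extended formulation lower bounds for refuting random CSPs. In: SODA (2020)

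\bibitem{DDL} Ding, J., Du, H., Li, Z.: Low-degree hardness of detection for correlated Erd\H{o}s--R\'enyi graphs. arXiv:2311.15931 (2023)

\bibitem{EI} Eskenazis, A., Ivanisvili, P.: Polynomial inequalities on the Hamming cube. Probab. Theory Relat. Fields \textbf{178} (2020)

\bibitem{GPT} Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. \textbf{38} (2013)

\bibitem{KL} Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026)

\bibitem{Las} Lasserre, J.B.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. \textbf{11} (2001)

\bibitem{LRS} Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: STOC (2015)

\bibitem{MMS} Makarychev, K., Manokaran, R., Sviridenko, M.: Maximum quadratic assignment problem: reduction from maximum label cover and LP-based approximation algorithm. In: ICALP (2010). Full version arXiv:1403.7721

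\bibitem{MWXY} Mao, C., Wu, Y., Xu, J., Yu, S.H.: Testing network correlation efficiently via counting trees. arXiv:2110.11816 (2021)

\bibitem{NS} Nagarajan, V., Sviridenko, M.: On the maximum quadratic assignment problem. Math. Oper. Res. \textbf{34} (2009)

\bibitem{PP} Pelleriti, N., Pokutta, S.: Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026)

\bibitem{YZ} Yoshida, Y., Zhou, Y.: Approximation schemes via Sherali--Adams hierarchy for dense constraint satisfaction problems and assignment problems. In: ITCS (2014)

\end{thebibliography}

\end{document}
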